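# Current Sharing and Voltage Balancing in Meshed DC Microgrids Without Communication

Claude

*Autonomous unpublished manuscript*

*Abstract*—We show that proportional current sharing and voltage balancing in Direct Current (DC) microgrids do not require a communication network. The model is an averaged network of Buck converters, one per bus and with unconstrained inputs. It has any connected topology, resistive-inductive lines, and unknown ZIP loads whose constant power current is bounded at low voltage. Each unit measures its own current and voltage exactly. The local clocks run at the same rate but are not synchronized. We construct a single decentralized controller, with time-scheduled and unbounded gains, that asymptotically achieves both objectives on every such microgrid and from every initial state. A variant achieves power sharing and regulates the geometric mean voltage. If the size and parameters have known bounds, a time-invariant controller with three states per unit gives exact sharing on time average, and both objectives within any tolerance, under small persistent load fluctuations. Conversely, for current loads, any decentralized controller that keeps exact average current sharing under fluctuations of size $\delta$ must sustain a voltage ripple of order at least $\delta$ for almost every constant demand. Our controller attains this order. The constructions rely on time-scale separation and converge slowly.

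*Index Terms*—DC microgrids, Decentralized control, Current sharing, Power sharing, Voltage regulation, Phase locking.

## I. INTRODUCTION

A DC microgrid connects Distributed Generation units (DGUs) and loads through power lines. The DGUs should supply the demand in proportion to their capacities, while an average of the bus voltages stays at its reference. Neither condition can be checked at a single bus. Droop control, which is purely local, trades one against the other, so exact solutions are built on a communication layer.

The scheme of Cucuzzella, Trip, De Persis, Cheng, Ferrara and van der Schaft [1] is a representative example. It treats an unknown network with inductive lines and current loads, using a connected communication graph and integrators whose initial values sum to zero. In the last simulation of [1], a DGU loses its communication link and stops sharing at the next load change. We ask whether this loss is unavoidable.

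### A. Literature review

Consensus-based sharing with average voltage regulation is developed in [1]–[3]. Nonlinear loads are treated in [4], under conditions on their consumption. Power sharing with a conserved geometric mean voltage is introduced in [5], with a local analysis for resistive lines. Unactuated buses are included in [6], and voltage containment with approximate sharing is obtained in [7]. All these controllers exchange data.

Encoding the current in the frequency of a small superimposed signal goes back to [8], [9]. It was developed for microgrids in [10]–[12], which is the closest earlier work, and we borrow this idea. As far as we know, those schemes are supported by small-signal analysis and experiments, without a global convergence theorem for meshed networks. Digital signalling through the bus voltage is studied in [13].

Frequency droop leads to coupled phase oscillators [14]. Coupling functions that give almost global synchronization on any graph are used in [15], and average consensus estimators with states on a torus appear in [16].

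On the negative side, [17] shows that a class of local controllers cannot guarantee voltage regulation in distribution grids. Our lower bound allows arbitrary causal controllers and adapts a splicing argument from distributed computing [18].

### B. Main contributions

For the model of Section II, and under Assumption 1, we prove three results.

1. Given bounds on the size and parameters, a time-invariant decentralized controller keeps the accumulated sharing error bounded. It meets both objectives within any tolerance, from every initial state, under sufficiently small load fluctuations (Theorem 1).
2. One time-scheduled decentralized controller achieves both objectives exactly, in the limit, on all microgrids. It needs no parameter bounds, leader, synchronization, initialization or load passivity. The loads may contain a transient with any prescribed vanishing envelope (Theorem 2).
3. For current loads, no decentralized controller achieves current sharing with convergent voltages under *all* vanishing transients. The least ripple needed to tolerate fluctuations of small size $\delta$ is of order $\delta$ (Theorem 3 and Corollary 1).

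The first two results also hold for power sharing, which [1] leaves for future work. The main tool is Lemma 2: oscillators with sawtooth coupling keep bounded phase differences on any connected graph, from every initial state, under arbitrary small perturbations.

### C. Outline

Sections II and III give the model and the objectives. Section IV proves the phase locking result, and Section V defines the controllers. Section VI analyzes the closed loop, Section VII proves the lower bound, and Section VIII concludes.

## II. DC MICROGRID MODEL

The network is a connected simple graph with $n\ge2$ nodes and incidence matrix $\mathcal B$. The generated currents $I_t$, voltages $V$ and line currents $I$ satisfy

$$
\begin{aligned}
L_t\dot I_t&=-R_tI_t-V+u\\
C_t\dot V&=I_t+\mathcal BI-f(V)-d(t)\\
L\dot I&=-\mathcal B^TV-RI,
\end{aligned}\tag{1}
$$

where $L_t,R_t,C_t,L,R$ are positive diagonal matrices, $u\in\mathbb R^n$ is the input, and $d$ is a continuous load fluctuation. The constant impedance, current and power (ZIP) loads are

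$$f_i(V_i)=G_iV_i+I_{Li}+P_i\,p(V_i),\qquad G_i\ge0.\tag{2}$$

Here $p\in C^\infty(\mathbb R)$ is a fixed function that equals $1/V_i$ above an undervoltage threshold, with $p,p',p''$ bounded. The model of [1] is the case $G=P=0$, $d=0$.

Each DGU has a weight $w_i>0$, inverse to its capacity, and a reference $V_i^\star>0$. We put $W=\operatorname{diag}(w_i)$.

*Assumption 1:* (**Local information**) DGU $i$ knows $w_i$ and $V_i^\star$, and measures $I_{ti}$ and $V_i$ exactly. It receives no other signal. All DGUs measure time at the same rate, with no common origin.

*Definition 1:* (**Parameter classes**) For an integer $N\ge2$, the class $\mathcal C_N$ consists of the microgrids with $n\le N$ and $G_i,|I_{Li}|,|P_i|\le N$, for which $w_i$, $V_i^\star$ and the diagonal entries of $L_t,R_t,C_t,L,R$ lie in $[1/N,N]$.

Each class is a finite union of compact parameter sets, and every microgrid belongs to some class. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $N$ and the fixed function $p$.

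We write $|\cdot|$ for the maximum norm and $\mathbb 1$ for the vector of ones. We also use

$$(x,x')_w=x^TW^{-1}x',\quad \|x\|^2=(x,x)_w,\quad \langle x\rangle=\frac{(\mathbb 1,x)_w}{\|\mathbb 1\|^2},\quad \Pi x=x-\langle x\rangle\mathbb 1 .$$

Thus $\Pi$ is the orthogonal projection onto $\mathcal H=\{x:\langle x\rangle=0\}$. Line $l$ has conductance $g_l=1/R_l$, and $\mathcal L=\mathcal BR^{-1}\mathcal B^T$. By connectedness and compactness, there is $\lambda=\lambda(N)>0$ with $x^T\mathcal Lx\ge\lambda\|x\|^2$ on $\mathcal H$.

## III. LOAD SHARING AND VOLTAGE BALANCING

We treat current sharing (CS) and power sharing (PS) together, by setting

$$
\begin{aligned}
\text{(CS)}\quad&y_i=w_iI_{ti},&&v_i(x_i)=V_i^\star+x_i,\\
\text{(PS)}\quad&y_i=w_iV_iI_{ti},&&v_i(x_i)=V_i^\star e^{x_i}.
\end{aligned}
$$

*Objective 1:* (**Proportional sharing**) $\lim_{t\to\infty}\Pi y(t)=0$.

*Objective 2:* (**Voltage balancing**) $\lim_{t\to\infty}\langle v^{-1}(V(t))\rangle=0$.

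Objective 2 concerns the weighted arithmetic mean of [1] in case (CS), and the weighted geometric mean of [5] in case (PS).

### A. Steady states

At a steady state with $d=0$ we have $I_t=J(V):=\mathcal LV+f(V)$. Define

$$F(x)=\tfrac12v(x)^T\mathcal Lv(x)+\sum_i\int_0^{v_i(x_i)}f_i,\qquad h(x)=\Pi W\nabla F(x).\tag{3}$$

In both cases, a steady state with $V=v(x)$ has $y=W\nabla F(x)$. It therefore meets the objectives exactly when $x\in\mathcal H$ and $h(x)=0$. On $\mathcal H$, the field $h$ is the gradient of $F|_{\mathcal H}$ for $(\cdot,\cdot)_w$. The function $F$ need not be convex.

*Lemma 1:* (**Coercivity**) Let $\Omega(x)=(\Pi x)^T\nabla F(\Pi x)+\|x-\Pi x\|^2$. There is $D=D(N)\ge1$ such that, throughout $\mathcal C_N$, $\Omega(x)\ge3$ whenever $\|x\|\ge D$.

*Proof:* It suffices to show that $x^T\nabla F(x)\to\infty$ uniformly as $\|x\|\to\infty$ in $\mathcal H$. In case (CS), $x^T\nabla F(x)\ge\lambda\|x\|^2-C\|x\|$.

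In case (PS), let $V=v(x)$ and $\bar v=\max_iV_i$. Since $\langle x\rangle=0$, we have $\min_iV_i\le N$ and $\bar v\to\infty$ uniformly. Assume $\bar v\ge2N$, and let $\omega(c)=c\ln\max\{c,1\}$. Then $x_iV_i=\omega(V_i)+O(\bar v)$, $J(V)=O(\bar v)$ and $f_i(V_i)\ge-C$. Hence

$$x^T\nabla F(x)=\sum_ix_iV_iJ_i(V)\ge\sum_{l=\{i,j\}}g_l(V_i-V_j)\big(\omega(V_i)-\omega(V_j)\big)-C\bar v^2 .$$

Each term of the last sum is nonnegative. On a path from the highest to the lowest voltage, some line spans a part of $[\bar v/2,\bar v]$ of length at least $\bar v/(2N)$. Its term is at least $\bar v^2\ln(\bar v/2)/(4N^3)$, which dominates $C\bar v^2$. ∎

## IV. CONSENSUS THROUGH PHASE LOCKING

Each DGU will add a small periodic signal $s$ to its voltage and correlate its current with a second signal $\chi$.

Let $\operatorname{saw}$ be the 1-periodic function equal to $\alpha$ for $|\alpha|<1/2$. For $0<\beta\le1/2$, let $\kappa\ge0$ be smooth, even and 1-periodic, with mean one and with support within $\beta^2/2$ of the integers. With $*$ denoting periodic convolution, set

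$$s=\kappa*\operatorname{saw},\qquad\chi=\kappa-1,\qquad\Gamma=\chi*s=\kappa*\kappa*\operatorname{saw}.\tag{4}$$

Then $\chi$ has mean zero, $s$ and $\Gamma$ are odd, and $|\Gamma|\le1/2$. Moreover, $\Gamma(\alpha)=\alpha$ for $|\alpha|\le1/2-\beta^2$. Define

$$\Psi(\alpha)=\int_0^\alpha\Gamma,\qquad U(\psi)=\sum_lg_l\Psi\big((\mathcal B^T\psi)_l\big),\qquad q=W\nabla U.\tag{5}$$

We have $q(\psi)=q(\Pi\psi)\in\mathcal H$. Since $\Psi$ is periodic and $\sum_lg_l\le N^3$, we also have $\sup U-\inf U\le N^3/4$.

*Lemma 2:* (**Phase locking from every initial state**) There are $\beta,\gamma_0,K>0$, depending only on $N$, with the following property. For every microgrid in $\mathcal C_N$ and $0<\gamma\le\gamma_0$, every finite or infinite sequence in $\mathcal H$ with

$$\psi^{j+1}=\psi^j-\gamma\big(q(\psi^j)+e^j\big),\qquad\|e^j\|\le\beta/6,\tag{6}$$

satisfies $\|\psi^j-\psi^0\|\le K$ for all $j$.

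*Proof:* Call $\psi\in\mathcal H$ *flat* if $\|q(\psi)\|\le\beta$.

*Step 1: flat points form small clusters.* If a real number lies within $\beta^2$ of a point of $\mathbb Z+\frac12$, label it by that point. Otherwise label it by the nearest integer. The *type* of $\psi$ is the vector of labels of the entries of $\mathcal B^T\psi$. Since $|\mathcal B^Tx|\le\sqrt{2N}\|x\|$, at most $Q=(9N)^{N^2}$ types occur in any closed unit ball.

Let $\psi,\psi'$ have the same type. For a given line, let $\alpha,\alpha'$ be the entries of $\mathcal B^T\psi,\mathcal B^T\psi'$, and let $\Delta=\alpha'-\alpha$. If the label is an integer, $\Gamma$ has slope one between $\alpha$ and $\alpha'$. Otherwise $|\Delta|\le2\beta^2$, and $\Gamma$ varies by at most one. In both cases,

$$
\begin{aligned}
(\Gamma(\alpha')-\Gamma(\alpha))\Delta&\ge\Delta^2-4\beta^2,\\
\Psi(\alpha')-\Psi(\alpha)&\le\Gamma(\alpha)\Delta+\tfrac12\Delta^2+2\beta^2.
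\end{aligned}
$$

Multiply by $g_l$ and sum over the lines. If both points are flat, the first inequality gives

$$\lambda\|\psi'-\psi\|^2\le2\beta\|\psi'-\psi\|+4N^3\beta^2 .$$

Together with the second, this yields

$$\|\psi'-\psi\|\le A\beta,\qquad U(\psi')-U(\psi)\le A\beta^2,\tag{7}$$

where $A\ge2$ depends on $N$ but not on $\beta$ or $\kappa$. Now fix $\beta=1/(32AQ)$, and fix $\kappa$.

*Step 2: single steps.* Let $\nu=q(\psi^j)+e^j$. Choose $\gamma_0\le1$ so that every step has length $\gamma\|\nu\|\le1$, and so that $q$ is Lipschitz with constant $1/\gamma_0$. Then

$$U(\psi^{j+1})-U(\psi^j)\le-\gamma(q(\psi^j),\nu)_w+\tfrac\gamma2\|\nu\|^2\le-\gamma\|\nu\|\big(\tfrac12\|\nu\|-\|e^j\|\big).$$

If $\psi^j$ is not flat, then $\|\nu\|\ge5\beta/6$, and $U$ falls by at least $\beta/4$ times the length of the step. If $\psi^j$ is flat, the step has length at most $2\beta$ and raises $U$ by at most $\beta^2$.

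*Step 3: leaving a unit ball lowers $U$.* Follow the sequence from any index until it first leaves the closed unit ball around its starting point. Whenever a flat point is met, jump to the last flat point of the same type before the exit, and then take one step.

No type is used twice, so there are at most $Q$ jumps and $Q$ steps from flat points. By (7) and Step 2, together they cover a distance of at most $2AQ\beta=1/16$ and raise $U$ by at most $\beta/16$. The remaining steps start at points that are not flat, and have total length at least $1/2$. They lower $U$ by at least $\beta/8$.

Each exit therefore lowers $U$ by at least $\beta/16$, so there are at most $4N^3/\beta$ successive exits. Each moves the sequence by at most 2, and we may take $K=8N^3/\beta+1$. ∎

From now on, $\beta$, $s$ and $\chi$ are those fixed in this proof.

*Remark 1:* (**Why a sawtooth**) Lemma 2 is false for sinusoidal coupling. On a uniform ring of four nodes, all phase vectors $(0,\alpha,\frac12,\alpha+\frac12)$ are then equilibria, and an arbitrarily small perturbation makes $\alpha$ drift forever. The lemma does not claim that the phases agree. Bounded differences will suffice, so twisted and unstable states need not be excluded.

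## V. DECENTRALIZED CONTROLLERS

### A. Voltage tracking

Given a local reference $r_i$, DGU $i$ applies

$$\dot\xi_i=V_i-r_i,\qquad u_i=V_i-K_2\big(I_{ti}+K_1(V_i-r_i)+\xi_i\big).\tag{8}$$

For constant $r$ and $d=0$, system (1), (8) has the equilibrium

$$V=r,\quad I=-R^{-1}\mathcal B^Tr,\quad I_t=J(r),\quad K_2(I_t+\xi)=-R_tJ(r).\tag{9}$$

Let $e_r=(\tilde V,\tilde I,\tilde I_t,\tilde\xi)$ be the deviation of the state from (9), evaluated at the current value of $r$.

*Lemma 3:* (**Tracking**) There are $K_1,K_2>0$, depending only on $N$, such that for every $C^1$ reference,

$$|e_r(t)|\le Ce^{-(t-t_0)/C}|e_r(t_0)|+C\sup_{[t_0,t]}\big(|\dot r|+|d|\big).\tag{10}$$

*Proof:* Write $f(V)-f(r)=H\tilde V$, where $H$ is diagonal and bounded uniformly on $\mathcal C_N$. Take $K_1$ with $K_1+H_{ii}\ge1$, and put $\sigma=\tilde I_t+K_1\tilde V+\tilde\xi$. For $\dot r=d=0$,

$$
\begin{aligned}
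C_t\dot{\tilde V}&=\sigma-K_1\tilde V-H\tilde V-\tilde\xi+\mathcal B\tilde I,\qquad \dot{\tilde\xi}=\tilde V,\\
L\dot{\tilde I}&=-\mathcal B^T\tilde V-R\tilde I,\\
\dot\sigma&=-K_2L_t^{-1}\sigma-L_t^{-1}R_t\tilde I_t+K_1\dot{\tilde V}+\tilde V.
\end{aligned}
$$

For $0<\mu\le1$, let

$$S=\tfrac12\big(\tilde V^TC_t\tilde V+\tilde I^TL\tilde I+\tilde\xi^T\tilde\xi+\sigma^T\sigma\big)+\mu\tilde\xi^TC_t\tilde V .$$

Young's inequality gives, with $C'$ independent of $\mu$ and $K_2$,

$$
\begin{aligned}
\dot S\le{}&-(N^{-1}-C'\mu)\big(|\tilde V|_2^2+|\tilde I|_2^2\big)-\tfrac\mu2|\tilde\xi|_2^2-K_2N^{-1}|\sigma|_2^2\\
&+C'|\sigma|_2\big(|\sigma|_2+|\tilde V|_2+|\tilde I|_2+|\tilde\xi|_2\big).
\end{aligned}
$$

Choose $\mu$ small and then $K_2$ large. Then $S$ is comparable to $|e_r|^2$, and $\dot S\le-S/C$. The equilibrium (9) is globally Lipschitz in $r$, so nonzero $\dot r$ and $d$ add at most $C\sqrt S(|\dot r|+|d|)$ to $\dot S$. This proves (10). ∎

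### B. Time-invariant controller: known bounds

Let $\Theta=\sqrt N D+2$. Choose $C_0$ such that, throughout $\mathcal C_N$,

$$|(\Pi x)^T(\nabla F(x)-\nabla F(\Pi x))|\le C_0\|x-\Pi x\|\quad\text{for }|x|\le\Theta+2 .$$

Put $k=1+C_0^2/4$ and $X(x)=-h(x)-k\langle x\rangle\mathbb 1$. The field $X$ is the centralized law that the DGUs will reproduce. Completing the square gives

$$(x,X(x))_w\le1-\Omega(x)\quad\text{for }|x|\le\Theta+2.\tag{11}$$

Choose $M$ so that $|J(v(x))|$ and $|W\nabla F(x)|$ are at most $M-1$ for $|x|\le\Theta+1$, throughout $\mathcal C_N$. Let $\operatorname{sat}$ be the saturation at $\pm M$, and let $\operatorname{dz}(c)=\operatorname{sgn}(c)\max\{|c|-\Theta,0\}$.

The controller of DGU $i$ consists of (8) and

$$
\begin{aligned}
r_i&=v_i(\theta_i)+a\,s(\phi_i)\\
z_i&=a^{-1}w_i\,\chi(\phi_i)\operatorname{sat}(I_{ti})\\
\dot\phi_i&=a+a^4\big(\rho\operatorname{sat}(y_i)-\rho k\theta_i-z_i\big)\\
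\dot\theta_i&=-a^5(\rho k\theta_i+z_i)-\operatorname{dz}(\theta_i).
\end{aligned}\tag{12}
$$

The gain $\rho\in(0,1]$ depends only on $N$ and is fixed in Lemma 6. The ripple amplitude $a>0$ is the one remaining parameter. The phase $\phi_i$ can be stored modulo one, but we treat it as a real number. Equations (12) imply the identity

$$a\dot\phi_i-\dot\theta_i=a^2+\rho a^5\operatorname{sat}(y_i)+\operatorname{dz}(\theta_i).\tag{13}$$

### C. Universal controller: no bounds

To remove the bounds, we run through a sequence of designs, in the spirit of universal adaptive control [19]. Fix any positive function $\bar d$ with $\bar d(t)\to0$. Carry out the design above for every $N\ge2$, marking its parameters with the subscript $N$. Choose the radii so that $D_{N+1}\ge D_N+1$, which gives $\Theta_{N+1}\ge\Theta_N+1$.

Take a decreasing sequence of amplitudes $a_N$. Each must lie below a threshold that depends only on the designs of index at most $N+1$, and which comes from the proof of Theorem 2. Then choose $0=T_2<T_3<\cdots$ such that

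$$T_{N+1}-T_N\ge N+\frac2{\rho_Na_N^5},\qquad\bar d(t)\le a_{N+1}^2\ \text{ for }t\ge T_{N+1}-(N+1).\tag{14}$$

Each DGU has a timer with an arbitrary nonnegative initial value. It is in *stage $N$* while its timer lies in $[T_N,T_{N+1})$. It then applies (8), (12) with design $N$ and $a=a_N$. At a change of stage it keeps $\phi_i$ and $\theta_i$, and resets $\xi_i$ so that $K_2(I_{ti}+\xi_i)$ is continuous.

## VI. STABILITY ANALYSIS

We first show that $\theta$ follows the field $X$ up to a small error. We then study the perturbed field and deduce the main results.

### A. Reduced order system

In this subsection a microgrid in $\mathcal C_N$ is controlled by (8), (12), and $0<a\le\eta\le\eta_0$. The threshold $\eta_0=\eta_0(N)\le1$ will be reduced finitely many times. The constants in Lemmas 4 and 5 do not depend on $\rho\in(0,1]$.

*Lemma 4:* (**Fast transient**) There are constants $C_1,C_2$ such that:

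*i)* Whatever DGU $i$ measures, the set $|\operatorname{dz}(\theta_i)|\le C_1a^4$ is invariant and is reached in finite time. Outside it, $|\theta_i|$ decreases. Inside it,

$$|\theta_i|\le\Theta+1,\quad\dot\theta_i=O(a^4),\quad\dot\phi_i=a+O(a^3),\quad\dot r_i=O(a^2).\tag{15}$$

*ii)* If all DGUs are in this set and $|d|\le\eta a$ on $[t_0,t]$, then

$$|e_r(t)|\le Ce^{-(t-t_0)/C}|e_r(t_0)|+\tfrac12C_2\eta a.\tag{16}$$

*Proof:* Since $|z_i|\le C/a$, we have $\frac d{dt}|\operatorname{dz}(\theta_i)|\le-|\operatorname{dz}(\theta_i)|+Ca^4$ almost everywhere. Taking $C_1=2C$ and $C_1\eta_0^4\le1$ gives the claims about the set. Then (15) follows from (12), and (16) from (10). ∎

In particular, $r$ and $\dot r$ are bounded along each solution, so solutions exist for all $t\ge0$.

Call a solution *settled* on an interval if $|\operatorname{dz}(\theta)|\le C_1a^4$ and $|e_r|\le C_2\eta a$ there. On such an interval,

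$$V=v(\theta)+O(a),\quad I_t=J(v(\theta))+O(a),\quad y=W\nabla F(\theta)+O(a).\tag{17}$$

For small $\eta_0$ the saturations are thus inactive, and $V>0$ in case (PS).

*Lemma 5:* (**Coupling through the lines**) If a solution is settled on $[t,t+1/a]$, then

$$a\int_t^{t+1/a}z=q(\phi(t))+O(\eta).\tag{18}$$

*Proof:* Put $\psi=\phi(t)$ and $\bar r=v(\theta(t))$. At time $t+\alpha/a$, with $0\le\alpha\le1$, (15) gives $\phi=\psi+\alpha\mathbb 1+O(a^2)$ and $r=\bar r+as(\psi+\alpha\mathbb 1)+O(a^3)$. By Taylor's formula,

$$I_t=J(\bar r)+a\big(\mathcal L+\operatorname{diag}f_i'(\bar r_i)\big)s(\psi+\alpha\mathbb 1)+O(\eta a).$$

Replacing $\chi(\phi_i)$ by $\chi(\psi_i+\alpha)$ changes $z_i$ by $O(a)$. Now integrate over $\alpha$. The term $J(\bar r)$ vanishes because $\chi$ has mean zero. Since $s$ is odd,

$$\int_0^1\chi(\psi_i+\alpha)s(\psi_j+\alpha)\,d\alpha=-\Gamma(\psi_i-\psi_j).$$

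This is zero for $j=i$, so the unknown load slopes vanish too. What remains is $w_i\sum_{l=\{i,j\}}g_l\Gamma(\psi_i-\psi_j)=q_i(\psi)$. ∎

Introduce the slow time $\tau=\rho a^5t$, and denote $d/d\tau$ by a prime. Put

$$b=\frac{\operatorname{dz}(\theta)}{\rho a^5},\qquad E=\theta-\int\big(X(\theta)-b\big)\,d\tau.\tag{19}$$

*Lemma 6:* (**Reduced order system**) The gain $\rho=\rho(N)$ can be chosen so that, on any interval where the solution is settled:

*i)* $\Pi\phi$ stays within distance $C$ of its initial value;

*ii)* $E$ varies by $O(\eta)$ on every subinterval of slow length at most 2.

*Proof:* Let the interval start at $t_1$, and put $\psi^j=\Pi\phi(t_1+j/a)$. By (12) and (18), this sequence obeys the recursion (6) with $\gamma=a^3$ and $\|e^j\|\le C(\rho+\eta)$, where $C$ is independent of $\rho$. Fix $\rho$ and $\eta_0$ so that $C(\rho+\eta_0)\le\beta/6$ and $\eta_0^3\le\gamma_0$. Lemma 2 and (15) give *i)*.

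By (13) and (12),

$$\Pi\theta'=-\Pi y-\Pi b+a\Pi\phi',\qquad\langle\theta\rangle'=-k\langle\theta\rangle-\langle b\rangle-\rho^{-1}\langle z\rangle .$$

Consequently,

$$E'=-\Pi\big(y-W\nabla F(\theta)\big)+a\Pi\phi'-\rho^{-1}\langle z\rangle\mathbb 1 .$$

The first term is $O(a)$ by (17). The second has integral $O(a)$ by *i)*. Since $\langle q\rangle=0$, the third has mean $O(\eta)$ over each period $1/a$. An incomplete period has slow length at most $\rho a^4$ and contributes $O(a^3)$. This proves *ii)*. ∎

We now turn this estimate into a differential equation. Suppose that the interval has slow length at least one, and divide it into pieces of slow length between 1 and 2. Let $\bar E$ interpolate $E$ linearly at the division points, and set $x=\theta-E+\bar E$. Then $x=\theta$ at those points, and $x'=X(\theta)-b+\bar E'$. Since $X$ is Lipschitz on bounded sets,

$$x'=X(x)-b+e,\qquad\|x-\theta\|+\|e\|=O(\eta).\tag{20}$$

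For small $\eta_0$ we have $|x-\theta|\le1$ and $\|x\|\|e\|\le1$. If $b_i\ne0$, then $|\theta_i|>\Theta$, so $x_i$ has the sign of $b_i$. Hence (11) gives

$$\tfrac12(\|x\|^2)'\le2-\Omega(x).\tag{21}$$

### B. Convergence and attainment of the objectives

The next lemma uses Sard's theorem in a way familiar from the theory of perturbed gradient flows [20].

*Lemma 7:* (**Perturbed reduced system**) For every $\varepsilon>0$ there is $\zeta=\zeta(N,\varepsilon)>0$ with the following property. For a microgrid in $\mathcal C_N$, suppose that for all large $\tau$,

$$\|x\|\le D,\qquad x'=-h(x)-k(\tau)\langle x\rangle\mathbb 1+e,\qquad k(\tau)\ge1,\qquad\|e\|\le\zeta.\tag{22}$$

Then $\limsup(|\langle x\rangle|+\|h(x)\|)\le\varepsilon$.

In case (CS) with $P=0$, the field $h$ has a unique zero $\bar\theta\in\mathcal H$. In that case (22), with any $\zeta>0$, implies $\limsup\|x-\bar\theta\|\le C\zeta$.

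*Proof:* From $\langle x\rangle'=-k\langle x\rangle+\langle e\rangle$ we get $\limsup|\langle x\rangle|\le C\zeta$. Thus $\hat x=\Pi x$ eventually satisfies $\hat x'=-h(\hat x)+\hat e$, with $\|\hat e\|\le C\zeta$. In case (CS) with $P=0$, $h$ is affine and $\lambda$-strongly monotone on $\mathcal H$, which gives the last claim.

For the first claim, it suffices to show that, for each $\varepsilon\le1$ and small $\zeta$, eventually $\|h(\hat x)\|<\varepsilon$. Assume $\|\hat e\|\le\varepsilon/4$. If $\|h(\hat x)\|\ge\varepsilon$ at some time, then $\|h(\hat x)\|\ge\varepsilon/2$ for a further time $\varepsilon/C$. During that time $F(\hat x)$ falls by at least $\Delta=\varepsilon^3/(8C)$.

On the ball $\|x\|\le D$, the values of $F$ lie in a bounded interval common to all of $\mathcal C_N$. By Sard's theorem, the critical values of the smooth function $F|_{\mathcal H}$ have measure zero. So there is a finite set $Z$ of regular values that meets every subinterval of length $\Delta$.

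By compactness, $\|h\|>\zeta_1$ on the part of $F^{-1}(Z)\cap\mathcal H$ in the ball, for some $\zeta_1>0$. The same $Z$ and $\zeta_1$ work for nearby parameters. A finite cover of $\mathcal C_N$ therefore makes $\zeta_1$ uniform.

Once $\|\hat e\|\le\zeta_1$, the function $F(\hat x)$ is strictly decreasing near any time at which its value is in $Z$. It thus takes each such value at most once. Only finitely many falls of size $\Delta$ can occur, which proves the claim. ∎

We can now state the first main result.

*Theorem 1:* (**Robust sharing without communication**) Let Assumption 1 hold, and choose (CS) or (PS). For every $N\ge2$ and $\varepsilon>0$ there is $\eta>0$ with the following property. Apply (8), (12), with $0<a\le\eta$, to any microgrid in $\mathcal C_N$, and suppose that $|d(t)|\le\eta a$ for all large $t$. Then, from every initial state, all states except the phases are bounded, and:

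*i)* sharing is exact on time average, and in fact

$$\sup_{t\ge0}\Big|\int_0^t(y_i-y_j)\Big|<\infty\quad\text{for all }i,j;$$

*ii)* $\limsup_{t\to\infty}\big(\|\Pi y\|+|\langle v^{-1}(V)\rangle|\big)\le\varepsilon$;

*iii)* in case (CS) with $P=0$ and $d=0$, $\limsup_{t\to\infty}|V-v(\bar\theta)|\le Ca$.

*Proof:* By Lemma 4, the states other than $\phi$ are bounded, and the solution is settled on a half-line. Construct $x$ there as in (20). By (21) and Lemma 1, $x$ enters the ball $\|x\|\le D$ and stays in it. From then on $|\theta|\le\sqrt ND+1<\Theta$, so $b=0$.

Identity (13) now gives $\rho a^5\Pi y=\frac d{dt}\Pi(a\phi-\theta)$, and *i)* follows from Lemma 6. For small $\eta$, Lemma 7 applies to (20), and (17) gives *ii)*. If $d=0$, the same argument holds with $\eta$ replaced by $a$. The last part of Lemma 7 then gives *iii)*. ∎

The second main result removes the tolerance and the parameter bounds.

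*Theorem 2:* (**One controller for all microgrids**) Let Assumption 1 hold. Choose (CS) or (PS), and a positive envelope $\bar d(t)\to0$. The amplitudes in Subsection V-C can be chosen so that the following holds.

For every microgrid (1), (2), every $d$ with $|d(t)|\le\bar d(t)$ for all large $t$, and every initial state of the plant, controllers and timers, $(I_t,V,I)$ is bounded and Objectives 1 and 2 are achieved. In case (CS) with $P=0$, $(I_t,V,I)$ converges to the unique steady state that meets both objectives.

*Proof:* Write $O_N(\cdot)$ for a bound whose constant depends only on the designs of index at most $N$, and not on the amplitudes or switching times. Finitely many such constants occur for each $N$. We can therefore choose the amplitudes so that $a_N\le\eta_0(N)$, every term $O_N(a_{N-1})$ below tends to zero, and the two smallness conditions in Step 2 hold.

Fix a microgrid in $\mathcal C_{N_0}$ and a solution. The solution exists for all time, because $r$ is bounded on bounded intervals and (1), (8) is globally Lipschitz for each choice of gains.

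Let $t_N$ be the time at which the first DGU enters stage $N$. We consider only large $N$. Then $t_N\ge T_N-N$, and all DGUs are in stage $N$ on $[t_N+N,t_{N+1})$. By (14), $|d|\le a_N^2$ after $t_N$.

*Step 1: the references.* By Lemma 4, in any stage $N\ge N_0$, $|\theta_i|$ cannot increase while it exceeds $\Theta_N+1$. Since $\Theta_N\to\infty$ and $\Theta_{N-1}+1\le\Theta_N$, each DGU enters every late stage with $\operatorname{dz}(\theta_i)=0$. Thus (15) holds for that DGU throughout the stage. In particular, $\theta$ and $r$ vary by $O_N(a_{N-1})$ on the transition interval

$$\mathcal T_N=[t_N,\ t_N+N+1/a_N].$$

*Step 2: the plant.* Use $K_2(I_{ti}+\xi_i)$ as a coordinate in place of $\xi_i$. The state is then continuous at the switches, and the equilibrium (9) is independent of the gains. Let $m_N$ be the distance from that equilibrium just before $t_N$.

On $[t_N,t_N+N]$, the vector field of (1), (8) has Lipschitz constant $O_N(1)$ in the state and in $r$. By Step 1 and Gronwall's inequality, the distance is $O_N(m_N+a_{N-1})$ there. On the rest of the stage, (16) applies with $\eta=a_N$, for a time of at least $a_N^{-5}$. If $a_N$ is small enough, this gives

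$$m_{N+1}\le a_N(m_N+2).$$

Hence $m_N\le3a_{N-1}$ for large $N$. It follows that, on all of $[t_N,t_{N+1})$,

$$(I_t,V,I)=\big(J(v(\theta)),\ v(\theta),\ -R^{-1}\mathcal B^Tv(\theta)\big)+O_N(a_{N-1}).\tag{23}$$

If $a_N$ is small enough, (16) also shows that the solution is settled, with $\eta=a_N$, from the end of $\mathcal T_N$ until $t_{N+1}$.

*Step 3: the slow motion.* On $[t_N,t_{N+1})$, let $d\tau=\rho_Na_N^5\,dt$. Define $E$ by (19) with design $N$, but set $b=0$ on $\mathcal T_N$. That interval has slow length $O_N(a_N^4)$, so by Step 1, $E$ varies on it by $O_N(a_{N-1})$. Lemma 6 covers the rest of the stage.

The interpolation leading to (20) therefore applies to the whole stage, with error $O_N(a_{N-1})$, and (21) holds. Since $x=\theta$ at both ends of each stage, the pieces join continuously. By (14), the total slow time is infinite.

The function $\Omega$ does not depend on the stage. By (21), $x$ enters the ball $\|x\|\le D_{N_0}$ and stays there, after which $b=0$. Now Lemma 7 applies in the class $\mathcal C_{N_0}$, with $k(\tau)=k_N$ and $e\to0$. Thus $\langle x\rangle\to0$ and $h(x)\to0$. In case (CS) with $P=0$, also $x\to\bar\theta$. Since $x-\theta\to0$, (23) gives all the claims. ∎

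*Remark 2:* (**Scope**) Theorems 1 and 2 establish what is achievable and are not tuning rules. The constant $\beta$ in our proof is exponentially small in $N^2$ or smaller, and the slow time scale is $1/(\rho a^5)$. The gains of the universal controller are unbounded over time. We do not enforce limits on inputs, transients or individual voltages. As in AC frequency droop, unequal clock rates would bias the sharing.

## VII. NECESSITY OF THE RIPPLE

Theorem 1 keeps a ripple forever, and Theorem 2 needs an envelope for the load transient. We show that both features are forced, already in the model of [1]. Fix a network with $G=P=0$, and a nonempty bounded open set $\mathcal O\subset\mathbb R^n$ of demands $I_L$.

*Definition 2:* (**Decentralized controller**) A decentralized controller is any family of causal maps from $(I_{ti},V_i)$ to $u_i$ for which the closed loop has solutions on $[0,\infty)$ under constant demands. The maps may depend on $i$, on a common clock and on all network parameters, but not on the demand.

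The controller *tolerates* $\delta\ge0$ if, for every $I_L\in\mathcal O$ and every continuous $d$ with $\limsup|d|\le\delta$, all solutions on $[0,\infty)$ satisfy

$$\lim_{t\to\infty}\frac1t\int_0^t(w_iI_{ti}-w_jI_{tj})=0\quad\text{for all }i,j.\tag{24}$$

The *ripple* of a solution is $\frac12\max_i(\limsup V_i-\liminf V_i)$, or $\infty$ if $V$ is unbounded. Let $g=\min_i\mathcal L_{ii}$.

*Theorem 3:* (**Ripple lower bound**) Suppose that a decentralized controller tolerates $\delta\ge0$. Then, for all $I_L\in\mathcal O$ outside countably many hyperplanes $\mathbb 1^TI_L=\text{const}$, every solution with $d=0$ has ripple strictly greater than $\delta/(2g)$.

*Proof:* Suppose not. Then, for uncountably many values of $\mathbb 1^TI_L$, we can select a demand $I_L\in\mathcal O$, a solution with $d=0$, and a vector $\bar V$ such that $\limsup|V-\bar V|\le\delta/(2g)$.

An uncountable subset of $\mathbb R^{2n}$ has a point that is not isolated. So there is a selected solution $A$ for which other selected solutions $B$ have $(I_L^B,\bar V^B)$ arbitrarily close to $(I_L^A,\bar V^A)$.

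Along each selected solution, $\mathbb 1^TC_t\dot V=\mathbb 1^T(I_t-I_L)$ and $V$ is bounded. By (24), every $w_iI_{ti}$ has time average $\mathbb 1^TI_L/\|\mathbb 1\|^2$. This value differs between $A$ and $B$.

Let node 1 attain $g$. We splice the two solutions as follows. Take $(I_{t1},V_1,u_1)$ from $A$. Take the signals of all other nodes, and the currents of lines not incident to node 1, from $B$. On each line from node 1 to a neighbour $j$, let

$$L_{1j}\dot I_{1j}=V_1^A-V_j^B-R_{1j}I_{1j}.$$

Every controller sees the same history as in $A$ or $B$, and so produces the same input. The current balances hold if the demands are

$$I_{L1}^A+\sum_j(I_{1j}^A-I_{1j})\ \text{ at node }1,\qquad I_{Lj}^B+I_{1j}-I_{1j}^B\ \text{ at each neighbour }j,\tag{25}$$

and are those of $B$ elsewhere.

Each difference of line currents in (25) is the response of $L_{1j}\dot\iota=-R_{1j}\iota+\nu$ to $\nu=V_j^B-V_j^A$ or to $\nu=V_1^A-V_1^B$. It is therefore a constant of size at most $|\bar V^A-\bar V^B|/R_{1j}$, plus a continuous signal whose modulus has upper limit at most $\delta/(gR_{1j})$.

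Since $\sum_j1/R_{1j}=g$, the spliced demand has the form $I_L+d(t)$, with

$$\limsup|d|\le\delta,\qquad|I_L-I_L^A|\le|I_L^B-I_L^A|+g|\bar V^A-\bar V^B| .$$

For $B$ close enough to $A$, we have $I_L\in\mathcal O$. However, $w_1I_{t1}$ and $w_2I_{t2}$ have different time averages, contradicting (24). ∎

*Corollary 1:* (**The cost of having no communication**) In the setting of this section:

*i)* No decentralized controller achieves current sharing with convergent voltages for all $I_L\in\mathcal O$, all initial plant states and all continuous $d(t)\to0$.

*ii)* For small $\delta>0$, consider the worst ripple over all solutions with $I_L\in\mathcal O$ and $d=0$. Its infimum over the controllers that tolerate $\delta$ lies between $\delta/(2g)$ and $C\delta$, with $C$ independent of $\delta$.

*Proof:* A controller as in *i)* would tolerate $\delta=0$ with zero ripple, contrary to Theorem 3. That theorem also gives the lower bound in *ii)*.

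For the upper bound, choose $\mathcal C_N$ to contain the network for all $I_L\in\mathcal O$. Take $\eta$ from Theorem 1 with $\varepsilon=1$, and set $a=2\delta/\eta$ for $\delta\le\eta^2/2$. By parts *i)* and *iii)* of Theorem 1, this controller tolerates $\delta$ and has ripple $O(\delta)$. ∎

## VIII. CONCLUSIONS

In the averaged model, with exact local measurements and equal clock rates, current or power sharing and voltage balancing can be achieved on every connected network without communication. The lines carry the required information through a small sawtooth ripple, whose phases lock from every initial state. The ripple can be made to vanish when load transients have a known vanishing envelope. For current loads and current sharing, it cannot vanish for all transients, and its least size is of the order of the fluctuations to be tolerated. It remains open whether a time-invariant design can have gains polynomial in the network size, and whether voltage limits can be enforced during transients.
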